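\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Minimum Backbones of Locally Tree-Like Cubic Graphs by Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A connected dominating set, or backbone, of a cubic graph with $N$ vertices has at least $N/2-1$ vertices. We prove that this bound is attained up to $o(N)$ on every locally tree-like sequence of connected cubic graphs. In particular, a connected cubic graph has a spanning tree with $(1/2-o(1))N$ leaves as its girth tends to infinity. The best earlier bound on the backbone size that we know of in the literature is $0.5409N$, for random cubic graphs. We replace the global connectivity constraint by a six-state pointer model, and prove that slow simulated annealing follows the replica-symmetric solution of this model down to any fixed positive temperature. Together with a repair step, this finds a backbone of size at most $(1/2+\varepsilon)N$ in linear time, with high probability, for every fixed $\varepsilon>0$. These graphs have at least $(4/3)^{N/2-o(N)}$ such backbones. Degree three is exceptional: for each $K\geq 4$, the corresponding relative size $1/(K-1)$ is not attained on random $K$-regular graphs.
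\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Message passing and simulated annealing act on a few neighboring vertices at a time, so they are poorly matched to a constraint such as connectivity. One remedy is to let each vertex point to a neighbor and to constrain the pointers locally. It has been used for Steiner trees~\cite{Bayati} and feedback vertex sets~\cite{Zhou}. Habibulla and Zhou~\cite{HZ} applied it to the minimum connected dominating set, or minimum backbone, of a random graph. They computed replica-symmetric (RS) estimates of the minimum size, built a message-passing heuristic whose output stays somewhat above these estimates, and suggested simulated annealing as another way to use their model. This raises a basic question. Can a local dynamics on such a model reach the true minimum density of the globally constrained problem?

The first nontrivial case is that of cubic ($3$-regular) graphs. Minimizing a backbone is the same as maximizing the number of leaves of a spanning tree, and this maximization is APX-hard on cubic graphs~\cite{Bonsma}. Counting edges shows that a backbone has at least $N/2-1$ of the $N$ vertices. In the other direction, $3N/4-2$ vertices suffice in every connected cubic graph~\cite{Storer}, and $2N/3+O(1)$ suffice if the girth is at least five~\cite{DW}. For random cubic graphs, Duckworth~\cite{Duckworth} obtained $0.5854N$ with a greedy algorithm, and Acquaviva and Bal~\cite{AB} lowered this to $0.5409N$. Hoppen and Wormald~\cite{HW} developed a framework for transferring bounds of this kind to graphs of large girth. Problem~3.1 of Ref.~\cite{AB} asks whether a random $K$-regular graph has a spanning tree with $(1+o(1))N/(K-1)$ vertices of full degree $K$. For $K=3$ this asks whether the backbone density $1/2$ is attained.

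In the present work we prove that the density $1/2$ is attained on all locally tree-like connected cubic graphs, random or not, and that simulated annealing finds it. We use a simplified pointer model with soft edge constraints. Its decisive property is that the state of a vertex of the infinite tree cannot be reconstructed from distant vertices at any positive temperature. We derive this from an exact conservation law for a family of coarse-grained messages. We then show that this property, together with the stability of the RS solution, keeps annealing in equilibrium. A first-moment calculation shows that the counting bound is not attained for $K\geq4$. So the answer to the problem of Ref.~\cite{AB} is yes for $K=3$ and no for every larger $K$.

Several ideas in the proof come from earlier work. The link between tree reconstruction and the onset of glassy dynamics is due to M\'ezard, Montanari and Semerjian~\cite{MM,MS}. The use of relative entropy to show that nearly stationary laws are Gibbs measures goes back to Holley~\cite{Holley}, and was extended to trees by Shriver~\cite{Shriver}. Controlling a relative entropy by Gronwall's inequality follows Yau~\cite{Yau}. We also use planted ensembles~\cite{ACO,KZ} and Blackwell's comparison of channels~\cite{Blackwell}, a standard tool in reconstruction problems~\cite{EKPS}.

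\section{The minimum backbone problem}
\label{sec:problem}

Let $G$ be a connected simple graph with $N$ vertices. A vertex set $\Gamma$ is a \emph{backbone} if it induces a connected subgraph and every other vertex has a neighbor in $\Gamma$. We denote the minimum size of a backbone by $\gamma_c(G)$. A spanning tree of $\Gamma$ extends to a spanning tree of $G$ in which all vertices outside $\Gamma$ are leaves. For $N\geq3$ the maximum number of leaves is therefore $N-\gamma_c(G)$.

If $G$ is $K$-regular, counting the ends of these tree edges in $\Gamma$ gives $K|\Gamma|\geq2(|\Gamma|-1)+(N-|\Gamma|)$. Hence
\begin{equation}
\gamma_c(G)\geq\frac{N-2}{K-1}\;.
\label{eq:count}
\end{equation}

A sequence of graphs $G_N$ is \emph{locally tree-like} if, for every fixed $R$, the ball of radius $R$ is a tree around all but $o(N)$ vertices. This holds when the girth tends to infinity. It also holds in probability for random regular graphs~\cite{Wormald}.

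\begin{theorem}
\label{thm:main}
Every locally tree-like sequence of connected cubic graphs satisfies
\begin{equation}
\lim_{N\to\infty}\frac{\gamma_c(G_N)}{N}=\frac12\;.
\end{equation}
For every $\varepsilon>0$, the annealing algorithm of Sec.~\ref{sec:anneal}, with parameters depending only on $\varepsilon$, runs in expected time $O_\varepsilon(N)$. On every such sequence it returns a backbone of size at most $(1/2+\varepsilon)N$ with probability tending to one.
\end{theorem}

In particular, for each $\varepsilon>0$ there is a $g$ such that every connected cubic graph of girth at least $g$ has a spanning tree with at least $(1/2-\varepsilon)N$ leaves. Large girth does not force exact equality in Eq.~(\ref{eq:count}). Equality would make the $N/2+1$ outside vertices induce a $2$-regular graph, which is impossible if $G$ is bipartite and $N$ is divisible by four~\cite{HNO}.

Our second result concerns the entropy. For a $K$-regular graph, let $\mathcal N_\varepsilon(G)$ be the number of backbones with at most $(\frac1{K-1}+\varepsilon)N$ vertices. Put $h(x)=-x\ln x-(1-x)\ln(1-x)$ and
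\begin{equation}
s_K=h\Bigl(\frac1{K-1}\Bigr)-\frac{K-2}{2}\ln\frac{K}{K-2}\;.
\label{eq:sK}
\end{equation}

\begin{theorem}
\label{thm:entropy}
(a) For every locally tree-like sequence of connected cubic graphs and every $\varepsilon>0$,
\begin{equation}
\liminf_{N\to\infty}\frac1N\ln\mathcal N_\varepsilon(G_N)\geq s_3=\frac12\ln\frac43\;.
\end{equation}
(b) For every $K\geq3$ and $\eta>0$ there is an $\varepsilon>0$ such that a random $K$-regular graph has $\mathcal N_\varepsilon\leq e^{(s_K+\eta)N}$ with probability tending to one.
\end{theorem}

For $K\geq4$ the first term of Eq.~(\ref{eq:sK}) is less than $\ln2$ and the subtracted term is at least $\ln2$. Thus $s_K<0$, and the minimum density of a random $K$-regular graph stays above $1/(K-1)$ by a positive constant. Such a graph is connected and has girth at least any fixed $g$ with probability bounded away from zero~\cite{Wormald}. So three is the only degree $K\geq3$ for which large girth makes Eq.~(\ref{eq:count}) asymptotically exact.

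The value $0.4922$ listed for $K=3$ in Ref.~\cite{HZ} was obtained from a zero-entropy criterion, and it lies slightly below the density allowed by Eq.~(\ref{eq:count}). Our theorems show that the entropy of backbones is still positive when the minimum density $1/2$ is reached.

\section{The spin glass model}
\label{sec:model}

A backbone attains Eq.~(\ref{eq:count}) when it induces a tree and every outside vertex has exactly one neighbor in it. In the language of Ref.~\cite{HZ}, all empty vertices are then critically empty. We build the model around this situation.

Each vertex of a cubic graph has six states. It is either occupied or empty, and it points along one of its three edges. We record its state by labels in $\{+1,0,-1\}$, written $+,0,-$, on its three half-edges:
\begin{enumerate}
\item[1.] The half-edge along which the vertex points has label $+$.
\item[2.] The other two have label $-$ if the vertex is occupied, and label $0$ if it is empty.
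\item[3.] An edge is \emph{satisfied} if its two labels add up to zero, and \emph{violated} otherwise.
\end{enumerate}
The energy $H(\sigma)$ of a configuration $\sigma$ is the number of violated edges. The partition function is
\begin{equation}
Z_G(\beta)=\sum_\sigma e^{-\beta H(\sigma)}\;.
\end{equation}

The energy contains no term for the size or for the connectivity of the occupied set, but it controls both. Let $c(G)$ be the largest number of vertex-disjoint cycles in $G$. On a locally tree-like sequence $c(G_N)=o(N)$, since a disjoint family has $o(N)$ cycles of length at most $R$ and at most $N/R$ longer ones.

\begin{lemma}[Repair]
\label{lem:repair}
Let $G$ be a connected cubic graph, and let $\sigma$ have energy $H$ and occupied set $\Gamma_0$. Then $|\Gamma_0|\leq N/2+H$. In linear time one can add at most $6H+2c(G)$ vertices to $\Gamma_0$ and obtain a backbone.
\end{lemma}

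\begin{proof}
The labels at a vertex add up to $-1$ if it is occupied and to $+1$ if it is empty. Summing the labels edge by edge gives $N-2|\Gamma_0|\geq-2H$.

Call a vertex \emph{defective} if it points along a violated edge. There are at most $2H$ such vertices. Every other vertex points to an occupied neighbor that does not point back. So adding the defective vertices to $\Gamma_0$ gives a dominating set. Following the pointers shows that each component of this set contains a defective vertex or a cycle. It therefore has $q\leq2H+c(G)$ components.

Assign each remaining vertex to an adjacent component. This partitions $G$ into $q$ regions. Choose $q-1$ edges that join the regions into a tree, and add their endpoints.
\end{proof}

We next describe the RS solution on the infinite cubic tree $\T$, with root $o$. Define
\begin{equation}
\theta=\theta(\beta)=\frac{1-e^{-\beta}}{1+2e^{-\beta}}\;,\qquad
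\psi(a,b)=\frac{1-\theta}{3}+\theta\,\one\{a+b=0\}\;.
\label{eq:psi}
\end{equation}
Then $\psi$ is proportional to the Boltzmann factor of an edge with labels $a,b$. Each label on a given half-edge occurs in exactly two of the six vertex states.

The RS measure $\mu_\beta$ is generated outward from $o$, whose state is uniform. Across an edge, the label $a$ is followed by $-a$ with probability $\theta$, and otherwise by an independent uniform label. The next vertex then chooses uniformly between its two compatible states. On every finite subtree the resulting law is proportional to $e^{-\beta H}$, so $\mu_\beta$ is a Gibbs measure. The two labels on an edge have law $J_\beta=\psi/3$. An edge is violated with probability $2(1-\theta)/3$, so the energy per vertex is $1-\theta$.

A \emph{local function} $f$ depends on the states within a fixed distance of $o$ and is invariant under the automorphisms fixing $o$. A configuration on a finite cubic graph lifts to the universal cover $\T$, rooted above any vertex $i$. Let $f_i$ be the value of $f$ on this lift, and put $\langle f\rangle=N^{-1}\sum_if_i$. A \emph{local limit} of a sequence of configurations is an automorphism-invariant measure $\xi$ on configurations of $\T$ with $\langle f\rangle\to\xi(f)$ for all local $f$. Lifting along a uniformly random covering map gives an invariant law, so local limits exist along subsequences by compactness.

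For an edge $e$ of $\T$, let $\Lambda_R(e)$ be the set of vertices at distance less than $R$ from an endpoint of $e$. For $R\geq1$, let $J_e^R(\sigma)$ be the law of the two labels on $e$ under the Boltzmann distribution in $\Lambda_R(e)$ with boundary condition $\sigma$. The influence of the boundary is measured by
\begin{equation}
\Phi_{\beta,R}(\sigma)=\frac13\sum_{e\ni o}\bigl\|J_e^R(\sigma)-J_\beta\bigr\|_{\TV}\;,
\end{equation}
where $\|\cdot\|_{\TV}$ is total variation distance. This is a local function, continuous in $\beta$.

\begin{lemma}[No reconstruction]
\label{lem:recon}
For all $0\leq\beta<\infty$ and $R\geq1$, we have $\mu_\beta(\Phi_{\beta,R})\leq4\theta^R$.
\end{lemma}

Lemma~\ref{lem:recon} concerns typical boundary conditions and does not exclude other Gibbs measures. The next lemma shows that, on suitable graphs, nearby Gibbs measures have the RS energy. Call a graph \emph{$(a,b)$-sparse} if every vertex set $U$ with $|U|\leq bN$ spans at most $(1+a)|U|$ edges.

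\begin{lemma}[Isolation]
\label{lem:isolation}
For every $B<\infty$ there is an $a>0$ such that, for every $b>0$, some $\delta>0$ has the following property. Let $\xi$ be a Gibbs measure at some $\beta\in[0,B]$ that is a local limit of configurations on $(a,b)$-sparse cubic multigraphs. If $\xi(\Phi_{\beta,R})\leq\delta$ for some $R$, then the two labels on an edge have law $J_\beta$ under $\xi$.
\end{lemma}

These two lemmas rest on the belief-propagation equations of the model. They are proved in Appendix~\ref{app:BP}.

\section{Regular random ensembles}
\label{sec:RR}

We use the pairing model, in which the $KN$ half-edges are matched uniformly at random. For fixed $K$ the resulting multigraph is simple with probability bounded away from zero, and it is uniform when conditioned to be simple~\cite{Wormald}.

For $K=3$ and each $a>0$ there is a $b>0$ such that the pairing is $(a,b)$-sparse with probability tending to one. Indeed, a set of $u$ vertices spans at least $m$ edges with probability at most $8^u(u/N)^m$. The failure probability is thus at most $\sum_{1\leq u\leq bN}[8e(u/N)^a]^u$, which tends to zero if $8eb^a<1$.

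The model of Sec.~\ref{sec:model} makes sense for every degree $K$, with $K-1$ half-edges in rule 2. If a fraction $\rho$ of the vertices is occupied, the labels $(+,0,-)$ have frequencies
\begin{equation}
\pi_\rho=\frac1K\bigl(1,\ (K-1)(1-\rho),\ (K-1)\rho\bigr)\;.
\end{equation}
Let $J$ be the empirical law of the two labels on a directed edge. It is symmetric, with marginals $\pi_\rho$. Write $\KL$ for relative entropy. By Stirling's formula, the expected number of configurations with given feasible values $(\rho,J)$ is
\begin{equation}
\exp\Bigl\{N\Bigl[h(\rho)+\ln K-\frac K2\,\KL(J\,\|\,\pi_\rho\times\pi_\rho)\Bigr]+O(\ln N)\Bigr\}\;.
\label{eq:first}
\end{equation}
The first two terms count the vertex states. The third gives the probability that the pairing realizes $J$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
Take a backbone $\Gamma$ counted by $\mathcal N_\varepsilon$, and a spanning tree rooted in $\Gamma$ in which all outside vertices are leaves. Occupy $\Gamma$, let the root point anywhere, and let every other vertex point to its parent. Apart from the root's pointer edge, a violated edge is a non-tree edge with an end in $\Gamma$. Hence
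\[
H\leq(K-1)|\Gamma|-N+3\leq(K-1)\varepsilon N+3\;.
\]
Distinct backbones give distinct configurations. As $N\to\infty$ and then $\varepsilon\to0$, their density $\rho$ tends to $1/(K-1)$ and $J$ concentrates on pairs $(a,-a)$. The relative entropy in Eq.~(\ref{eq:first}) then tends to the entropy of $(1,K-2,1)/K$, and the square bracket tends to $s_K$. There are polynomially many values of $(\rho,J)$, so Markov's inequality finishes the proof.
\end{proof}

From now on $K=3$. The \emph{planted law} $P_\beta$ is the joint law of a pairing and a configuration with probabilities proportional to $e^{-\beta H}$.

\begin{lemma}
\label{lem:planted}
Fix $B<\infty$ and $\varepsilon>0$. Let $f$ be a local function of fixed radius, which may depend continuously on $\beta$. There is a $c>0$ such that, for all large $N$ and all $\beta\in[0,B]$,
\begin{equation}
P_\beta\bigl(|\langle f\rangle-\mu_\beta(f)|>\varepsilon\bigr)\leq e^{-cN}\;.
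\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=1/2+u$. Equation~(\ref{eq:psi}) gives
\[
w:=\sum_{a,b}\pi_\rho(a)\pi_\rho(b)\psi(a,b)=\frac13\Bigl(1+\frac43\theta u^2\Bigr)\;.
\]
Multiply Eq.~(\ref{eq:first}) by the product of the edge weights $\psi$. Up to a term independent of $(\rho,J)$, the exponent per vertex becomes
\begin{equation}
h(\rho)-\ln2+\frac32\ln(3w)-\frac32\,\KL\Bigl(J\,\Big\|\,\frac{(\pi_\rho\times\pi_\rho)\psi}{w}\Bigr)\;.
\end{equation}
Since $h(\rho)\leq\ln2-2u^2$, the first three terms add up to at most $-2(1-\theta)u^2$. The unique maximizer is therefore $(\rho,J)=(1/2,J_\beta)$. All entries of $J_\beta$ are positive, so feasible values lie within $O(1/N)$ of this point. By compactness, the probability of leaving any fixed neighborhood of it is exponentially small, uniformly in $\beta\leq B$.

Now condition on the vertex states and on $J$, within a small such neighborhood. The pairing is uniform among those realizing $J$. Explore a ball around a uniform vertex. Up to errors $O(1/N)$, a label $a$ is paired with a label $b$ with probability $J(a,b)/\pi_\rho(a)$, and the partner is uniform among the half-edges with label $b$. At $(1/2,J_\beta)$ this is the rule that generates $\mu_\beta$, up to the order of the branches. So the conditional mean of $\langle f\rangle$ is within $\varepsilon/2$ of $\mu_\beta(f)$.

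The conditioned pairing can be generated from a fixed one by permuting each of the three label classes of half-edges uniformly and independently. A transposition changes $N\langle f\rangle$ by $O(1)$. Azuma's inequality, applied while revealing the permutations, gives exponential concentration around the conditional mean.
\end{proof}

We will combine this lemma with the entropy inequality
\begin{equation}
\nu(A)\leq\frac{\KL(\nu\|P_\beta)+\ln2}{cN}\qquad\text{whenever }P_\beta(A)\leq e^{-cN}\;,
\label{eq:entineq}
\end{equation}
which follows by applying data processing to the indicator of $A$.

Let $Q_i$ be the heat-bath update at inverse temperature $\beta$. It keeps the graph fixed and redraws the state of vertex $i$ with probabilities proportional to $e^{-\beta H}$. For a joint law $\nu$ of a pairing and a configuration, put
\begin{equation}
d_\beta(\nu)=\frac1N\sum_i\|\nu-\nu Q_i\|_{\TV}\;.
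\end{equation}
The next lemma says that the excess energy of a nearly stationary law is at most \emph{linear} in its relative entropy. This linear dependence is what Gronwall's inequality will need.

\begin{lemma}
\label{lem:linear}
For every $B<\infty$ there is a constant $C$ with the following property. For every $\varepsilon>0$ there are $\eta>0$ and $N_0$ such that
\begin{equation}
\Bigl|\frac{\nu(H)}N-(1-\theta)\Bigr|\leq\varepsilon+C\,\frac{\KL(\nu\|P_\beta)}N
\end{equation}
whenever $N\geq N_0$, $\beta\in[0,B]$, the pairing is uniform under $\nu$, and $d_\beta(\nu)\leq\eta$.
\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:isolation}, then $b$ such that the uniform pairing is $(a,b)$-sparse with probability tending to one, and then $\delta$ from Lemma~\ref{lem:isolation}. Choose $R$ with $4\theta(B)^R\leq\delta/2$. By Lemmas~\ref{lem:recon} and~\ref{lem:planted}, the event
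\[
A=\{\langle\Phi_{\beta,R}\rangle>\delta\}
\]
has $P_\beta(A)\leq e^{-cN}$, where $c$ depends only on $B$. We always have $|H/N-(1-\theta)|\leq3/2$. By Eq.~(\ref{eq:entineq}), the event $A$ contributes at most $C\,\KL(\nu\|P_\beta)/N+O(1/N)$ to the mean of this deviation, with $C=3/(2c)$.

By compactness of $[0,B]$, it now suffices to prove that
\begin{equation}
\nu_N\bigl(A^c\cap\{|H/N-(1-\theta)|>\varepsilon/2\}\bigr)\to0
\label{eq:goal}
\end{equation}
along every sequence of laws with uniform pairing for which $N\to\infty$, $\beta_N\to\beta$ and $d_{\beta_N}(\nu_N)\to0$.

For a local function $f$, put $\Delta_f=N^{-1}\sum_i(f_i-Q_if_i)$. Changing one state changes $\Delta_f$ by $O(1/N)$. Therefore
\[
\Delta_f\,(f_i-Q_if_i)=\Delta_ff_i-Q_i(\Delta_ff_i)+O(1/N)\;.
\]
Averaging over $i$ and taking expectations gives
\[
\nu_N(\Delta_f^2)=O\bigl(d_{\beta_N}(\nu_N)+1/N\bigr)\to0\;.
\]

Suppose that Eq.~(\ref{eq:goal}) fails. The local functions are spanned by a countable family. Along a subsequence we can therefore choose graphs and configurations in the event of Eq.~(\ref{eq:goal}) such that the graphs are $(a,b)$-sparse and locally tree-like, $\Delta_f\to0$ for every $f$, and a local limit $\xi$ exists.

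This limit satisfies $\xi(f)=\xi(Q_of)$ for every local $f$. By automorphism invariance, $\xi$ is unchanged by the heat-bath update at any vertex, so it has the Boltzmann single-site conditional laws. All Boltzmann factors are positive, so these determine the conditional laws in all finite sets, and $\xi$ is a Gibbs measure at $\beta$. Also $\xi(\Phi_{\beta,R})\leq\delta$. Lemma~\ref{lem:isolation} now gives $H/N\to1-\theta(\beta)$, which contradicts the choice of the configurations.
\end{proof}

\section{Annealing algorithm for single graph instances}
\label{sec:anneal}

The algorithm is simulated annealing~\cite{KGV} with a linear schedule. It has two parameters, the final inverse temperature $B$ and the time scale $T$. Initially the vertex states are independent and uniform. Each vertex has a Poisson clock of rate one. When its clock rings at time $t$, it performs a heat-bath update at $\beta=t/T$. At time $BT$ we stop and apply the repair of Lemma~\ref{lem:repair}. The expected number of updates is $BTN$.

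\begin{theorem}
\label{thm:track}
Fix $B<\infty$, a local function $f$ and $\varepsilon>0$. There is a $T_0$ such that the following holds for every fixed $T\geq T_0$, every $\beta\in[0,B]$ and every locally tree-like sequence of cubic graphs. With probability tending to one as $N\to\infty$, the configuration at time $\beta T$ satisfies
\begin{equation}
|\langle f\rangle-\mu_\beta(f)|\leq\varepsilon\;.
\end{equation}
\end{theorem}

\begin{proof}
First run the dynamics on a uniform pairing. Let $\nu_\beta$ be the joint law of the pairing and the configuration at time $\beta T$. It has full support, its pairing is uniform, and $\nu_0=P_0$. It evolves by
\[
\frac{d\nu_\beta}{d\beta}=T\sum_i(\nu_\beta Q_i-\nu_\beta)\;.
\]
Put $D(\beta)=\KL(\nu_\beta\|P_\beta)/N$. For any $\nu$ of full support, the ratio $\nu Q_i/P_\beta$ does not depend on the state of $i$. Summing over pairings and configurations, we get
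\[
\sum(\nu Q_i-\nu)\ln\frac{\nu}{P_\beta}
=-\KL(\nu\|\nu Q_i)-\KL(\nu Q_i\|\nu)
\leq-4\|\nu-\nu Q_i\|_{\TV}^2
\]
by Pinsker's inequality. Adding the term that comes from the change of $P_\beta$ gives
\begin{equation}
D'(\beta)\leq-4T\,d_\beta(\nu_\beta)^2+\frac{\nu_\beta(H)-P_\beta(H)}N\;.
\label{eq:diss}
\end{equation}

Fix $\zeta>0$. Take $C$ and $\eta$ from Lemma~\ref{lem:linear} with accuracy $\zeta$, and suppose that $4T\eta^2\geq3/2$. By Lemma~\ref{lem:planted}, $P_\beta(H)/N$ is within $\zeta$ of $1-\theta$ for all $\beta\leq B$ once $N$ is large. If $d_\beta(\nu_\beta)>\eta$, the right side of Eq.~(\ref{eq:diss}) is at most zero, since $0\leq H\leq3N/2$. Otherwise it is at most $2\zeta+CD(\beta)$ by Lemma~\ref{lem:linear}. In both cases $D'\leq2\zeta+CD$. Since $D(0)=0$,
\[
D(\beta)\leq2\zeta Be^{CB}\qquad(0\leq\beta\leq B)\;.
\]
The constant $C$ does not depend on $\zeta$. Lemma~\ref{lem:planted} and Eq.~(\ref{eq:entineq}) therefore give
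\begin{equation}
\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \sup_{\beta\leq B}\ \bigl|\nu_\beta(\langle f\rangle)-\mu_\beta(f)\bigr|=0\;.
\label{eq:random}
\end{equation}

It remains to pass to arbitrary graphs. Fix $T$, and let $f$ have radius $R$. Drive the updates by independent random numbers attached to the clock rings. The value of $f_i$ at a time $t\leq BT$ is determined by the graph and the randomness within distance $R+l$ of $i$, unless the clocks ring in order along a path of $l$ vertices ending in the ball of radius $R$. This exception has probability $O((3BT)^l/l!)$, uniformly over all cubic multigraphs.

Letting $l$ be large has two consequences. First, the mean of $\langle f\rangle$ has the same limit on all locally tree-like sequences and on the uniform pairing. Second, $f_i$ and $f_j$ are nearly independent when $i$ and $j$ are far apart, so the variance of $\langle f\rangle$ tends to zero. The theorem now follows from Eq.~(\ref{eq:random}).
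\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $B$ with $1-\theta(B)\leq\varepsilon/16$. Apply Theorem~\ref{thm:track}, with accuracy $\varepsilon/16$, to half the number of violated edges at $o$. For a sufficiently large fixed $T$, the final configuration has $H\leq\varepsilon N/8$ with probability tending to one. Lemma~\ref{lem:repair} then produces a backbone of size at most
\[
\frac N2+7H+2c(G_N)\leq\Bigl(\frac12+\frac{7\varepsilon}8+o(1)\Bigr)N\;.
\]
Equation~(\ref{eq:count}) gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
Run the dynamics on the fixed graph $G=G_N$. The derivation of Eq.~(\ref{eq:diss}) remains valid with the Boltzmann distribution of $G$ in place of $P_\beta$. Integrating it, and using that relative entropy is nonnegative, we obtain
\[
\ln Z_G(B)\geq N\ln6-\int_0^B\nu_\beta(H)\,d\beta\;.
\]
Let $N\to\infty$ and then $T\to\infty$. Theorem~\ref{thm:track} gives
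\begin{equation}
\liminf_{N\to\infty}\frac{\ln Z_G(B)}N
\geq\ln6-\int_0^B(1-\theta)\,d\beta
=\ln6+\frac32\ln\frac{1+2e^{-B}}3\geq s_3\;.
\end{equation}
Fix a small $\eta>0$ and take $B\geq(\ln6)/\eta$. The configurations with $H>\eta N$ contribute at most $1$ to $Z_G(B)$. So at least $e^{s_3N-o(N)}$ configurations have $H\leq\eta N$. If $7\eta<\varepsilon$, Lemma~\ref{lem:repair} maps each of them to a backbone counted by $\mathcal N_\varepsilon$.

We bound the number of preimages of a backbone. Specify the added vertices, the violated edges and the labels on these edges. There are at most $\exp\{O(\eta\ln(1/\eta))N+o(N)\}$ choices. They determine the occupied set and the defective vertices. They also determine the satisfied edges that carry a pointer, since these are exactly the satisfied edges with an occupied endpoint.

In the graph formed by these edges, defective vertices have out-degree zero and all other vertices have out-degree one. Each component is thus a tree directed toward its defective vertex, or a unicyclic graph with two possible orientations. This leaves at most $2^{c(G)}=e^{o(N)}$ configurations. Letting $\eta\to0$ completes the proof.
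\end{proof}

\section{Conclusion}

On locally tree-like connected cubic graphs, the global constraint of the backbone problem can be handled by local interactions at no cost in density. The minimum density is $1/2$, and simulated annealing on a six-state model, followed by a repair step, approaches it in linear time for every fixed accuracy. The random ensemble serves only to analyze the dynamics. The result passes to every graph with the same local structure because each vertex is updated a bounded number of times on average.

The proof uses compactness, so it gives no explicit dependence of the girth or of the annealing time on $\varepsilon$. It concerns the model of Sec.~\ref{sec:model}, and makes no claim about the five-state model or the {\tt BBQ} algorithm of Ref.~\cite{HZ}. It would be interesting to know whether large girth also forces $(1/2-o(1))N$ leaves in all connected graphs of minimum degree three. Another question is whether an exactly minimum backbone of a random cubic graph can be found in polynomial time.

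\appendix

\section{The message-passing equations}
\label{app:BP}

\subsection{Belief propagation on the tree}

We write functions of a label as vectors in the order $(+,0,-)$. The six vertex states define the bilinear map
\begin{equation}
F(u,v)=\frac12\bigl(u_0v_0+u_-v_-\,,\ \ u_+v_0+u_0v_+\,,\ \ u_+v_-+u_-v_+\bigr)\;.
\label{eq:F}
\end{equation}
Its entry at label $a$ averages the weights $u,v$ of two half-edges over the two states that have label $a$ on the third.

Fix an edge $e=(i,j)$ and a boundary condition outside $\Lambda_R(e)$. Let $y^R_{i\to j}(a)$ be the partition function of the part of $\Lambda_R(e)$ on the side of $i$, given that $i$ has label $a$ on $e$. Normalize its three entries to have mean one. If $k$ and $l$ are the other neighbors of $i$, the belief-propagation equations are
\begin{equation}
m^R_{i\to j}(b)=1-\theta+\theta\,y^R_{i\to j}(-b)\;,\qquad
y^{R+1}_{i\to j}\propto F\bigl(m^R_{k\to i},m^R_{l\to i}\bigr)\;.
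\label{eq:BP}
\end{equation}
The edge marginal is
\begin{equation}
J_e^R(a,b)\propto y^R_{i\to j}(a)\,\psi(a,b)\,y^R_{j\to i}(b)\;.
\label{eq:edge}
\end{equation}
Conversely, the two messages $y^R$ on $e$ are the normalized row sums and column sums of $J_e^R/\psi$. They are continuous functions of $(J_e^R,\beta)$, and they equal $\one=(1,1,1)$ when $J_e^R=J_\beta$.

\subsection{Coarse-grained messages: proof of Lemma~\ref{lem:recon}}

We compare the boundary with a simpler and more informative observation, namely a list of candidates for the label. The \emph{list channel} $L(\alpha,x)$ takes a label and outputs a subset of $\Sigma=\{+,0,-\}$ that contains it. The output is $\Sigma$ with probability $\alpha$, each of the two possible pairs with probability $x$, and the singleton with probability $s=1-\alpha-2x\geq0$. We keep track of
\begin{equation}
X=\alpha+x\;,
\end{equation}
the probability that a given wrong label is on the list.

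The \emph{likelihood vector} of an output lists its probabilities under the three inputs. For a list $U$ it is $w_U\one_U$, where $w_U$ equals $\alpha$, $x$ or $s$ according to the size of $U$. Say that one channel is \emph{simulated} by another if it can be obtained by randomly processing the other's output.

We use the following criterion. Suppose that the likelihood vector of each output $\omega$ of a channel is written as $\sum_Uc_{\omega,U}\one_U$, with $c_{\omega,U}\geq0$ and $\sum_\omega c_{\omega,U}=w_U$. Then the list channel simulates it: on seeing $U$, output $\omega$ with probability $c_{\omega,U}/w_U$.

\emph{Passing through a vertex preserves $X$.} Given the label on one half-edge, choose the vertex state uniformly among the two possibilities. Observe the other two labels through independent copies of $L(\alpha,x)$. The output $(U,V)$ has likelihood vector $w_Uw_VF(\one_U,\one_V)$. Equation~(\ref{eq:F}) gives the following values, which are symmetric in $U$ and $V$:
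\[
\begin{array}{c|c|c}
U&V&2F(\one_U,\one_V)\\ \hline
\Sigma&\Sigma&(2,2,2)\\
\Sigma&\text{any pair}&\text{a permutation of }(2,1,1)\\
\{0,-\}&\{+,0\}\text{ or }\{+,-\}&(1,1,1)\\ \hline
\{+\}&\{0,-\}\text{ or }\Sigma&(0,1,1)\\
\{0\}&\{+,0\}\text{ or }\Sigma&(1,1,0)\\
\{-\}&\{+,-\}\text{ or }\Sigma&(1,0,1)
\end{array}
\]
From the outputs in the first three rows, extract the largest possible multiple of $\one_\Sigma$. Counting ordered pairs $(U,V)$, the total coefficient is
\begin{equation}
\alpha'=\alpha^2+3\alpha x+2x^2=(1-s)(\alpha+x)\;.
\end{equation}
The last three rows give each pair the total coefficient
\begin{equation}
x'=s(\alpha+x)\;.
\end{equation}
Split everything that remains into singletons. All likelihood vectors add up to $\one$, so each singleton receives $1-\alpha'-2x'$. The observation is therefore simulated by $L(\alpha',x')$, and we have the conservation law
\begin{equation}
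\alpha'+x'=\alpha+x\;.
\label{eq:conserve}
\end{equation}

\emph{Passing through an edge multiplies $1-X$ by $\theta$.} With probability $\theta$ the label is negated, and negating the list as well preserves $L(\alpha,x)$. Otherwise the next label is independent of the input, so the observation can be generated from the output $\Sigma$. An edge followed by $L(\alpha,x)$ is thus simulated by $L(1-\theta+\theta\alpha,\theta x)$.

Now consider $\mu_\beta$ and an edge $e=(i,j)$. Take as input the label of $i$ on $e$, and as output all states outside $\Lambda_R(e)$ on the side of $i$. For $R=0$ this channel is simulated by $L(0,0)$. Distinct branches are independent given their labels. By induction using the two steps above, the channel at depth $R$ is simulated by a list channel with $X=1-\theta^R$. Since $s\geq0$, we have $x\leq1-X$, and hence
\[
\alpha=X-x\geq1-2\theta^R\;.
\]

The two sides of $e$ are independent given the two labels on $e$. With probability at least $1-4\theta^R$ both lists equal $\Sigma$, and the posterior law of the two labels is then $J_\beta$. By convexity, further processing cannot increase the mean total variation distance between posterior and prior. This proves Lemma~\ref{lem:recon}. \qed

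\subsection{Isolation of the uniform fixed point: proof of Lemma~\ref{lem:isolation}}

Under the Gibbs measure $\xi$, the sequence $J_e^R$ is a backward martingale in $R$. It converges almost surely to a limit $J_e^\infty$. By convexity and invariance,
\begin{equation}
\xi\bigl(\|J_e^\infty-J_\beta\|_{\TV}\bigr)\leq\xi(\Phi_{\beta,R})\leq\delta\;.
\label{eq:tail}
\end{equation}
By the remark after Eq.~(\ref{eq:edge}), the messages converge too. Their limits form an invariant random fixed point of Eq.~(\ref{eq:BP}). Put $r_{i\to j}=\|m_{i\to j}-\one\|_\infty$, which is at most $2$. We show that all these numbers vanish almost surely. Then $J_e^\infty=J_\beta$, and taking expectations proves the lemma.

Let the two input messages of a directed edge be $\one+u$ and $\one+v$. Here $u$ and $v$ have mean zero, and we denote their norms by $r_1$ and $r_2$. Equation~(\ref{eq:F}) gives
\[
F(\one,\one)=\one\;,\qquad F(u,\one)=-\tfrac12(u_+,u_-,u_0)\;,\qquad\|F(u,v)\|_\infty\leq r_1r_2\;.
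\]
Let $Y=F(\one+u,\one+v)$, and let $z$ be the mean of its entries. Then
\[
|z-1|\leq r_1r_2\;,\qquad\|Y-z\one\|_\infty\leq\tfrac12(r_1+r_2)+2r_1r_2\;.
\]
We also have $Y/z-\one=(Y-z\one)+(1-z)(Y/z-\one)$ and $\|Y/z-\one\|_\infty\leq2$. The outgoing message therefore satisfies
\begin{equation}
r\leq\theta\Bigl[\frac{r_1+r_2}2+4r_1r_2\Bigr]\;.
\end{equation}
Put $\tau=(1-\theta(B))/8$ and $\kappa=(1+\theta(B))/2<1$. It follows that
\begin{equation}
r\leq\kappa\max(r_1,r_2)\qquad\text{whenever }\min(r_1,r_2)\leq\tau\;.
\label{eq:contract}
\end{equation}

Call a directed edge \emph{strong} if $r>\tau$, and a \emph{fork} if both of its inputs are strong. By uniform continuity there is a $\tau'>0$, depending only on $B$, such that neither direction of $e$ is strong when $\|J_e^\infty-J_\beta\|_{\TV}\leq\tau'$. Choose an integer $n$ with $\tau\kappa^{-n}\geq2$, and set
\begin{equation}
a=\frac{2^{-n}}{12}\;,\qquad\delta=\frac{b\tau'}6\;.
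\end{equation}

If there are almost surely no strong edges, iterating Eq.~(\ref{eq:contract}) gives $r=0$ everywhere. Suppose instead that strong edges occur with positive probability. We derive a contradiction by finding a small vertex set that spans too many edges.

By Eq.~(\ref{eq:contract}), a strong edge that is not a fork has an input whose value of $r$ is larger by a factor of at least $1/\kappa$. Starting from a strong edge and following such inputs, we therefore meet a fork among the first $n$ edges. Call a path $i_0,i_1,\ldots,i_l$ with $1\leq l\leq n$ a \emph{link} if it has the following three properties:
\begin{enumerate}
\item[1.] The vertex $i_0$ receives at least two strong edges.
\item[2.] Every edge $i_t\to i_{t-1}$ is strong.
\item[3.] The edge $i_l\to i_{l-1}$ is a fork.
\end{enumerate}
If a vertex receives at least two strong edges, each of them is the first edge of a link starting at that vertex.

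Let $\mathcal K$ be the union of all links. It has minimum degree at least two. The last vertex of a link has degree three in $\mathcal K$, since both inputs of its fork begin further links. So every vertex of $\mathcal K$ is within distance $n$ of a vertex of degree three.

Put $p=\xi(o\in\mathcal K)$, which is positive. Every vertex of $\mathcal K$ touches a strong edge, so Eq.~(\ref{eq:tail}) and Markov's inequality give
\[
p\leq3\delta/\tau'=b/2\;.
\]
A ball of radius $n$ has fewer than $3\cdot2^n$ vertices. By invariance and a union bound, $o$ has degree three in $\mathcal K$ with probability at least $p/(3\cdot2^n)=4ap$. For a neighbor $o'$ of $o$, we conclude that
\begin{equation}
\frac32\,\xi(o\in\mathcal K,\ o'\in\mathcal K)\geq(1+2a)\,p\;.
\label{eq:dense}
\end{equation}

The event $\{o\in\mathcal K\}$ is determined by the configuration and is invariant under the automorphisms fixing $o$. Its indicator can therefore be approximated arbitrarily well in $L^1(\xi)$ by a local function $f$ with values in $\{0,1\}$. Apply $f$ to the finite configurations that converge to $\xi$, and put $U=\{i:f_i=1\}$. Then $|U|/N$ converges to a number close to $p$. The number of edges spanned by $U$, divided by $N$, converges to a number close to the left side of Eq.~(\ref{eq:dense}).

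For a good enough approximation and large $N$, we have $|U|\leq bN$, while $U$ spans more than $(1+a)|U|$ edges. This contradicts $(a,b)$-sparsity and proves Lemma~\ref{lem:isolation}. \qed

\end{document}
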